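# A One-Pass Proof of the Ferré–King Completeness Theorem for Dichotomic Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dichotomic search is a learning strategy for logics that may have infinite chains and lack least general generalizations. Ferré and King proved that, given finitely many objects and a complete dichotomic operator, every concept can be reached by applying the operator recursively at finitely many well-chosen places. Their proof wraps this recursion in two nested loops, each with its own termination argument. We replace both loops by one induction on a list of objects. The proof uses only the definitions. It also shows that a concept with $k$ objects needs visits to at most $k-1$ places, and that this bound is attained. The supervised version of the theorem follows from the same induction.

**Keywords:** Dichotomic search, completeness, formal concept analysis, concept learning, generalization.

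## 1. Introduction

Learning from sequences, trees or graphs often takes place in a search space with little structure. Two examples may have many least general generalizations, or none. Ferré and King [4] designed *dichotomic search* for such spaces. Its operator may return any common generalizations of two formulas that are not excluded by the bounds already known. Their main result is that this freedom loses no concept. Let the set of objects be finite, the operator complete, and $x$ a formula covering at least one object. Then finitely many operations can produce a specialization of $x$ covering the same objects [4, Theorem 4.4]. Section 2 gives the definitions behind this statement.

We give a shorter proof, which rests on two observations. Firstly, the completeness of the operator has a side condition, and the original proof searches for a place where it holds. That condition disappears when the known bounds are counted together with the generated formulas, so that no search is needed. Secondly, the objects covered by $x$ can then be listed in advance and treated once each. Section 3 discusses earlier arguments, proves the theorem, and derives its consequences.

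Sections 4 and 5 discuss how the theorem relates to runs of the algorithm, and conclude.

## 2. Logics, Contexts and Dichotomy

The notions of this section come from [4]. No result of that paper is used.

### 2.1. Formulas and Concepts

**Definition 2.1. (logic, context and concept)**
A *logic* is a set $L$ of formulas with a reflexive and transitive relation $\sqsubseteq$. We read $f \sqsubseteq g$ as "$g$ subsumes $f$". For $Z \subseteq L$, we write $Z \sqsubseteq g$ when $g$ subsumes some member of $Z$.

A *context* adds a finite set $\mathcal O$ of objects and a description map $\delta : \mathcal O \to L$. A formula $f$ *covers* $o$ when $\delta(o) \sqsubseteq f$, and $ext(f)$ is the set of objects it covers. A *concept* consists of a non-empty set of the form $ext(f)$, its *extent*, together with all formulas having that extent, its *representatives*.

By transitivity, $f \sqsubseteq g$ implies $ext(f) \subseteq ext(g)$.

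### 2.2. Operators and Places

**Definition 2.2. (complete dichotomic operator)**
A *logical interval* is a triple $(y,d,Z)$, where $y,d \in L$ and every member of $Z \subseteq L$ subsumes $y$ and $d$. Call a formula $x$ *admissible* for it when $y \sqsubseteq x$, $d \sqsubseteq x$ and $Z \not\sqsubseteq x$. A *dichotomic operator* $dicho$ assigns to each logical interval a set of admissible formulas. Its *recursive application* to $(y,d,Z)$ computes
$$X_0 = \emptyset, \qquad X_{n+1} = X_n \cup dicho(y,d,Z \cup X_n).$$
The operator is *complete* when, for every logical interval and every formula $x$ admissible for it, $X_n \sqsubseteq x$ for some $n$.

The search maintains a growing set $F$ of formulas, which is $\delta(\mathcal O)$ at the start.

**Definition 2.3. (place and visit)**
A *dichotomic place* is a pair $(y,o)$ with $y \in F$ and $o \in \mathcal O \setminus ext(y)$. Its *bound* $Z$ consists of the minimal formulas among those of $F$ that subsume $y$ and $\delta(o)$. A *visit* to the place performs a finite number $n \geq 0$ of steps of the recursive application to $(y,\delta(o),Z)$, and adds $X_n$ to $F$.

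"Visit" is our name for the way the operator is used in the proof of [4, Theorem 4.4]. Finitely many visits amount to finitely many calls of $dicho$.

## 3. Completeness in One Pass

### 3.1. Discussion of Earlier Arguments

The only earlier proof of the theorem that we know is the one in [4]. It starts from some $y \sqsubseteq x$ in $F$, and picks an object covered by $x$ but not by $y$. An inner loop climbs through $F$, changing the place until $x$ is admissible. The operator is then applied recursively. An outer loop restarts the whole procedure if the result covers too few objects. Each loop is shown to stop because extents grow strictly. We keep from that proof the basic move of covering one more object while staying below $x$.

Treating the examples one by one is classical. Mitchell's Find-S algorithm [7, Chapter 2] does so while keeping its hypothesis below the target, and our induction has the same invariant. Close-by-One (see [6]) and Borchmann's form of Next-Closure [3] also add one generator at a time. These methods rely on a unique least generalization, as in pattern structures [5]. In an arbitrary ordered language even minimal generalizations can be missing [2]. Their role is played below by property (C), which resembles the completeness of a set of minimal upper bounds in domain theory [1], without the minimality. Our contribution is to notice that, once put in this form, the hypothesis on the operator lets the classical induction prove the whole theorem.

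### 3.2. The Induction

Put $Z_n = Z \cup X_n$ in Definition 2.2. Every member of $Z_n$ subsumes $y$ and $d$. For a complete operator we have, whatever the bound $Z$:

$$\text{if } y \sqsubseteq x \text{ and } d \sqsubseteq x, \text{ then } Z_n \sqsubseteq x \text{ for some } n \geq 0. \tag{C}$$

Indeed, either $n=0$ works or $x$ is admissible.

**Theorem 3.1. (completeness)**
Let $dicho$ be complete, let $F \supseteq \delta(\mathcal O)$, and let $x$ be a formula covering objects $o_1,\dots,o_k$, where $k \geq 1$. There is a sequence of at most $k-1$ visits after which $F$ contains a formula $x' \sqsubseteq x$ covering $o_1,\dots,o_k$. If these are all the objects covered by $x$, then $ext(x') = ext(x)$.

**Proof:**
For $k=1$, take $x' = \delta(o_1)$. For $k>1$, by induction, at most $k-2$ visits give a formula $y \sqsubseteq x$ in $F$ covering $o_1,\dots,o_{k-1}$. If $y$ covers $o_k$, take $x'=y$. Otherwise $(y,o_k)$ is a place, and $x$ subsumes $y$ and $\delta(o_k)$. By (C), one visit to this place leaves in $F$ a formula $x' \in Z_n$ with $x' \sqsubseteq x$. It subsumes $y$ and $\delta(o_k)$, so it covers $o_1,\dots,o_k$. The last assertion holds because $\{o_1,\dots,o_k\} \subseteq ext(x') \subseteq ext(x)$. □

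Listing all of $ext(x)$ gives Theorem 4.4 of [4]. That theorem also assumes that $F$ contains neither $x$ nor a specialization of $x$ with the same extent. This assumption only ensures that $x'$ is newly generated.

The inner loop of the original proof has become the case $n=0$ of (C), and the outer loop has become a list fixed in advance, in any order. No place is searched for, and no termination argument is left to make. The proof does not even use the minimality of the formulas in a bound.

The number $k-1$ cannot be lowered. Let $L$ be the subsets of $\mathcal O$ ordered by inclusion, let $\delta(o) = \{o\}$, and let the operator return just $y \cup d$ when it is admissible, and nothing otherwise. This operator is complete. A visit raises the largest size of a member of $F$ by at most one. So, starting from $\delta(\mathcal O)$, covering $k$ distinct objects takes at least $k-1$ visits.

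Corollary 4.1 of [4] follows at once.

**Corollary 3.1.** With a complete operator, some finite sequence of visits starting from $F = \delta(\mathcal O)$ yields a representative of every concept.

**Proof:**
There are finitely many extents, and $F$ only grows. Apply Theorem 3.1 to one representative of each concept in turn. □

### 3.3. Target Concepts

In supervised learning, each *target* splits the objects into positives and negatives. One concept is *better* than another for a target when it has at least as many positives and at most as many negatives, one of these inequalities being strict. A concept is *optimal* when, for some target, no concept is better. A place $(y,o)$ is *relevant* when, for some target, $o$ is positive and $y$ covers a positive.

Theorem 4.5 of [4] says that optimal concepts are still found when the other places are pruned. Its proof there is a sketched adaptation of the main one. Here it is enough to choose a shorter list.

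**Theorem 3.2. (supervised completeness)**
With a complete operator, a representative of each optimal concept can be obtained from $F = \delta(\mathcal O)$ by finitely many visits to relevant places.

**Proof:**
Let $x$ represent a concept that is optimal for a target $t$. If $x$ covers positives of $t$, apply Theorem 3.1 to the list of all of them. Every place visited in its proof is of the form $(y,o_i)$ with $y$ covering $o_1$, and so is relevant. If $x$ covers no positive, apply it to a single object of $ext(x)$, which takes no visit. In both cases $ext(x')$ is a non-empty subset of $ext(x)$ with the same positives. By optimality it omits no negative of $ext(x)$, so the two extents are equal. □

## 4. Discussion

Like the original theorem, Theorem 3.1 says that suitable operations exist. This section, which the proofs above do not need, relates it to the pseudo-code of [4, Section 4.2]. That algorithm repeatedly chooses a place, recomputes its bound, calls the operator once, and adds the result to $F$. It discards a place when the result is empty, and stops when no place is left.

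**Runs that stop.** Suppose a place was discarded when its bound was $Z$. Then $Z_n = Z$ for all $n$, so the formula supplied by (C) is already in $F$, and the induction needs no call there. Hence, with a complete operator, every run that exhausts its places has found a representative of every concept.

**Recomputed bounds.** Suppose $F$ and the outputs of the operator are finite. In consecutive calls at one place, the pseudo-code passes the minimal members of the accumulated bound, whereas Definition 2.2 passes all of them. The admissible formulas are the same. So, if the operator depends on its bound only through the set of admissible formulas, a visit is just a block of consecutive iterations. The proof in [4] does not distinguish the two conventions.

**Two limits.** For the pseudo-code, some such link between the conventions is necessary. Moreover, even with this link, a fair schedule can miss a concept. One example shows both facts.

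Take objects $o_1,o_2,o_3$ with descriptions $d_1,d_2,d_3$, and further formulas $x,a_1,a_2,\dots$. Let the order be generated by
$$d_1 \sqsubseteq x, \qquad d_2 \sqsubseteq x, \qquad d_j \sqsubseteq a_{m+1} \sqsubseteq a_m \quad (1 \leq j \leq 3,\ m \geq 1).$$
Only $x$ has extent $\{o_1,o_2\}$. On two comparable formulas, let the operator return the more general one if it is admissible. The only other pairs with a common generalization are $(d_i,d_j)$ with $i \neq j$. On these, let it return the admissible $a_m$ of least index, if there is one. Let it also return $x$ when $x$ is admissible and a test succeeds. We consider two tests:

1. the bound contains at least two of the formulas $a_m$;
2. the returned $a_m$ has an even index, or no $a_m$ is admissible.

Both operators are complete, since recursive application returns the admissible $a_m$ in order, and an admissible $x$ within three calls.

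With the first test, the pseudo-code never generates $x$, because a recomputed bound contains at most one $a_m$.

With the second test, the operator depends on its bound only through the admissible formulas. Until $x$ appears, the only places are the six pairs $(d_i,o_j)$ with $i \neq j$, and the $m$th call returns $a_m$. Serve these places cyclically, with $(d_1,o_2)$ first and $(d_2,o_1)$ third. These two are the only places where $x$ is admissible, and they are always served at odd times. So $x$ is never generated, although every place is served infinitely often.

## 5. Conclusion

A complete dichotomic operator can supply a common generalization of two formulas below any given one, provided the known bounds are counted among the candidates. In a finite context, using this fact once per object proves the completeness theorem of Ferré and King. The same induction gives its supervised form and a sharp bound on the number of visits. The length of each visit still depends on the operator.

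## References

[1] Abramsky, S., Jung, A.: Domain Theory, in: *Handbook of Logic in Computer Science*, vol. 3, Clarendon Press, 1994, 1–168.

[2] Belfodil, A., Kuznetsov, S. O., Kaytoue, M.: On Pattern Setups and Pattern Multistructures, arXiv:1906.02963, 2019.

[3] Borchmann, D.: A Generalized Next-Closure Algorithm – Enumerating Semilattice Elements from a Generating Set, arXiv:1111.3975, 2011.

[4] Ferré, S., King, R. D.: A Dichotomic Search Algorithm for Mining and Learning in Domain-Specific Logics, *Fundamenta Informaticae*, **66**(1–2), 2005, 1–32.

[5] Ganter, B., Kuznetsov, S. O.: Pattern Structures and Their Projections, *Int. Conf. Conceptual Structures*, LNCS 2120, Springer, 2001.

[6] Kuznetsov, S. O.: Ordered Sets for Data Analysis, arXiv:1908.11341, 2019.

[7] Mitchell, T.: *Machine Learning*, McGraw-Hill, 1997.
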